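# How Many Unlabeled Examples Can a Label Support? A Sharp Threshold for the Entropy Gap in Semi-supervised Learning under Covariate-shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-based semi-supervised learning uses the entropy of a predictor on unlabeled data as a substitute for its log-loss. Aminian et al. (2022) obtain the generalization rate $1/\sqrt{n+m}$, with $n$ labeled and $m$ unlabeled examples, by assuming that the expected gap between these two quantities is negligible. We ask how small an algorithm can make this gap for all distributions at once. Only the uniform predictor makes it zero. However, for any $0<\delta\le 1/n$, a predictor with bounded loss can be post-processed so that the gap equals $\delta$ exactly, under every conditional distribution of the labels and any known, bounded covariate-shift. The cost has a sharp threshold at $nI=\log\frac1{n\delta}$, where $I=\log|\mathcal Y|-H(Y|X)$ is computed on the labeled distribution. Above the threshold, an accurate predictor loses only $O(1/n)$. Below it, no algorithm does appreciably better than uniform guessing. As a consequence, for balanced classes the rate $1/\sqrt{n+m}$ is compatible with learning up to $m=\exp\{(2+o(1))\,nI(X;Y)\}$, and no further.

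## 1 INTRODUCTION

A classifier is often deployed on a population for which features are plentiful and labels are not. Self-training methods for semi-supervised learning (SSL) score the classifier on such features against its own predicted label distribution. Under the log-loss, this score is the predictive entropy (Grandvalet and Bengio, 2005). It can be computed from unlabeled data, but it is informative only to the extent that it agrees with the true loss.

Building on Xu and Raginsky (2017), Aminian et al. (2022) bound the expected generalization error of such methods under covariate-shift. Their Proposition 1 contains three information terms and a term $\Delta^{SSL}$, the expected test loss minus the expected test entropy. We call $\Delta^{SSL}$ the *entropy gap*. For a finite hypothesis space, no shift and a negligible gap, their Corollary 4 gives the rate $O(1/\sqrt{n+m})$.

However, their bounds on the gap are in terms of the estimation error of $P_{Y|X}$. These bounds are of order $n^{-1/2}$ in a regular parametric model, and they do not vanish under misspecification. This leaves a basic question open. *Can an algorithm with $n$ labels force the gap down to $1/\sqrt m$, for every distribution and for $m$ much larger than $n$, and still learn?*

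We answer this question as follows:

- We show that an algorithm with gap at most $\delta$ learns essentially nothing when its labels carry fewer than $\log\frac1{n\delta}$ nats of evidence against pure noise.
- We give a post-processing method whose gap is exactly $\delta$ for every distribution, even when $\delta$ is exponentially small in $n$. It succeeds as soon as the evidence exceeds the same threshold. This is our main result.
- We determine the minimax price of a small gap, including its leading constant, which is the largest value of the density ratio.
- We find the exact exponential range of $m$ in which the rate $1/\sqrt{n+m}$ is compatible with consistency.

**Notations:** Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. A vector is *centered* if its coordinates sum to zero. The symbol $\mathbb E$ without a subscript averages over the training data and the randomness of the algorithm.

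**Information Measures:** We write $H$ for entropy and $D$ for the Kullback-Leibler (KL) divergence. For conditional distributions, $D(p\|p'|\mu)=\int D(p(\cdot|x)\|p'(\cdot|x))\,d\mu(x)$.

## 2 RELATED WORK

**Entropy Calibration:** Temperature scaling (Guo et al., 2017) equates entropy and log-loss on the calibration sample whenever its optimum is interior (Mattei and Loureiro, 2026). Braverman et al. (2020) prove the population version: a temperature fitted to the true distribution closes the gap without raising the loss. Cao et al. (2025) obtain an approximate version for autoregressive models, given a regression oracle. We use the same temperature identity. Our guarantee differs in being exact on test data from a finite sample.

**Label-free Risk Estimation:** Gollakota et al. (2025) relate the quality of entropy as a loss predictor to multicalibration. They also observe that the uniform prediction always matches its own loss. Garg et al. (2022) study confidence-based estimates under distribution shift and show that some assumption on the shift is necessary. We assume a known density ratio, as in importance weighting (Shimodaira, 2000), and find the optimal trade-off between bias and accuracy.

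**Risk Control:** Randomized conformal prediction has exact coverage (Vovk et al., 2005). Conformal risk control gives a one-sided guarantee for monotone losses, tight up to $O(1/n)$ under a continuity condition (Angelopoulos et al., 2024). Angelopoulos (2026) and Aldirawi et al. (2026) treat non-monotone losses through stability or discretization, obtaining one-sided bounds or polynomially small errors. Xu et al. (2024) use betting for high-probability control. The entropy gap is not monotone in the temperature, and under pure noise no predictor makes it negative, so there is no fallback with a safety margin. To our knowledge, two-sided control of this gap below the $1/n$ scale, and its price, have not been studied.

**Betting and Online Learning:** Kapralov and Panigrahy (2011) trade an exponentially small loss relative to abstention against regret. This is the closest precedent for our trade-off, and related ideas underlie coin-betting (Orabona and Pál, 2016). Those results are inequalities for cumulative loss, whereas we need an equality between the loss and the entropy of one final predictor. Our method borrows proportional betting from Kelly (1956), and a telescoping estimator of the kind used for gradients by Nguyen et al. (2017). Our converse uses the change of measure behind Stein's lemma (Cover and Thomas, 2006).

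## 3 SSL FRAMEWORK

We use the setting of Aminian et al. (2022) with $\mathcal Y=\{1,\dots,q\}$, $q\ge2$. The labeled pairs $(X_t,Y_t)_{t\le n}$ are i.i.d. from $\mu^l_X\otimes P$, where $P=P_{Y|X}$ is arbitrary and unknown. The $m$ unlabeled features $X^U$ are drawn independently from $\mu_X^u$, and test pairs come from $\mu^u_X\otimes P$. We write $\mathbb E_l$ and $\mathbb E_u$ for expectations over a fresh pair from the labeled and test distributions.

Throughout, the ratio $r=d\mu^u_X/d\mu^l_X$ is known and satisfies $1/B\le r\le B$. Without covariate-shift, $r\equiv1$ and this assumption is empty.

A hypothesis is a predictor $w(y|x)$, and an algorithm maps the data to a possibly random predictor $W$. There are two losses:

- **Supervised loss:** $\ell(w,x,y)=-\log w(y|x)$, with population risk $L_P(w)=\mathbb E_u\,\ell(w,X,Y)$.
- **Unsupervised loss:** $\ell_u(w,x)=H(w(\cdot|x))$, with test mean $H(w)=\mathbb E_u\,\ell_u(w,X)$.

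The entropy gaps of a predictor and of an algorithm are
$$\Delta(w)=L_P(w)-H(w),\qquad \Delta^{SSL}=\mathbb E\,\Delta(W).$$

The SSL empirical risk is $L_E^{SSL}=\beta L_E^{SL}+(1-\beta)L_E^{UL}$. Here $L_E^{SL}$ averages $\ell$ over the labeled pairs, and $L_E^{UL}$ averages $\ell_u$ over all $n+m$ features. The expected generalization error is $\overline{\mathrm{gen}}=\mathbb E[L_P(W)-L_E^{SSL}]$.

Let $\mathsf U(y|x)=1/q$. As a predictor it is uniform guessing, and as a label distribution it is pure noise. We measure accuracy by the excess risk and by the gains over $\mathsf U$:
$$\mathcal E(w)=D(P\|w|\mu_X^u),\qquad G_l(w)=\mathbb E_l\log\big(q\,w(Y|X)\big),\qquad G_u(w)=\log q-L_P(w).$$
The largest possible gains are
$$I_l=D(P\|\mathsf U|\mu_X^l),\qquad I_u=D(P\|\mathsf U|\mu_X^u).$$
If the classes are balanced in the labeled distribution, then $I_l=I(X;Y)$.

Finally, $f_\theta(y|x)\propto f(y|x)^\theta$ denotes a tempered predictor. For $0<\delta\le1/n$ we put
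$$T=\log\frac1{n\delta}.$$

## 4 BOUNDING THE PRICE OF A SMALL ENTROPY GAP

We start with the converse. It covers every $m$ and every algorithm, including one that knows both feature distributions and was designed for the particular $P$ under consideration.

**Theorem 1 (Proved in Appendix A).** *Suppose that, when the labels follow $\mathsf U$, an algorithm satisfies $\Delta^{SSL}\le\delta$, or merely $\mathbb E\,\mathcal E(W)\le\delta$.*

*If $\delta=0$, then under every $P$, almost surely $W=\mathsf U$ $\mu_X^u$-almost everywhere.*

*If $0<\delta<1/n$ and $\gamma\in(0,1)$, then under every $P$ with $nI_l\le(1-\gamma)T$,*
$$\mathbb E\,G_u(W)\le\frac{4(2+\log q)}{\gamma^2T}\,I_u+q\,e^{-\gamma T/4}\sqrt{\frac{I_u}{n}}.\tag{1}$$

When $T$ and $nI_u$ are large, the algorithm therefore obtains a vanishing fraction of the available gain $I_u$.

This obstruction comes from a one-sided constraint at a single distribution. The next theorem shows that an exact equality at every distribution can be had at the same threshold.

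Fix $\kappa\in(0,1/q)$, $\gamma\in(0,1)$ and $\Theta\ge2$. Let $f\ge\kappa$ be any predictor, for example one trained on separate data. Define the benchmark
$$\bar L(f)=\max\{L_P(f),\,H(f_\Theta)\}.$$
Let $\tilde f=\mathsf U+\phi\,(f-\mathsf U)$ for a chosen function $\phi:\mathcal X\to[0,1]$. The default choice is $\phi\equiv1$, so that $\tilde f=f$.

**Theorem 2 (Proved in Appendices B and C).** *There is a constant $C=C(q,B,\kappa,\gamma,\Theta)$ with the following property. For every $n$ and $0<\delta\le1/n$, the method of Section 5 returns a predictor $W$ with loss at most $C$ such that, for every $P$:*

*(i) $\Delta^{SSL}=\delta$.*

*(ii) If $(1-\gamma)\,nG_l(\tilde f)\ge T$, then $\mathbb E L_P(W)\le\bar L(f)+C/n$.*

*(iii) If in addition $G_u(f)>0$ and $\Delta(f_\Theta)\ge0$, then $\mathbb E\,\Delta(W)^2\le C/n$.*

Part (i) says that the mean entropy on fresh unlabeled data, plus the known number $\delta$, is an exactly unbiased estimate of the test loss. No model for $P$ is needed.

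In part (ii), $\delta$ enters only through the condition and does not affect the remainder. For $\tilde f$ close to $P$, we have $G_l(\tilde f)\approx I_l$, so the condition matches Theorem 1. The threshold is set by the *labeled* distribution, although both the gap and the risk are measured on the test distribution.

Part (iii) shows that, under its conditions, exactness does not come from large errors that cancel. The unbiased estimate then has mean squared error $O(1/n+1/m)$.

The benchmark differs from the risk of $f$ only if $f$ remains underconfident after its logits are multiplied by $\Theta$.

**Proposition 1 (Proved in Appendix D).** *If $\Delta(f_\Theta)\ge0$, and in particular if $\Delta(f)\ge0$, then $\bar L(f)=L_P(f)$. In all cases,*
$$\bar L(f)\le L_P(f)+\frac{\mathcal E(f)}{\Theta-1}.$$

We next take the worst case over $P$. Fix the feature distributions, let $r_{\max}=\operatorname{ess\,sup}r$, and define
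$$\Pi(n,\delta)=\sup_{f\ge\kappa}\ \inf\ \sup_P\ \big\{\mathbb EL_P(W)-\bar L(f)\big\}.$$
The infimum is over algorithms that know $f$, use any number of unlabeled examples, and satisfy $|\Delta^{SSL}|\le\delta$ for every $P$.

**Corollary 1 (Proved in Appendix E).** *With $\phi=r/r_{\max}$, the method satisfies, for every $P$,*
$$\mathbb EL_P(W)\le\bar L(f)+\frac{r_{\max}T}{(1-\gamma)n}+\frac Cn.\tag{2}$$
*Moreover, if $T\to\infty$ and $T/n\to0$, then*
$$\Pi(n,\delta)=(1+o(1))\,\frac{r_{\max}}n\log\frac1{n\delta}.$$

For example, a gap of $n^{-10}$ costs $(9+o(1))\,r_{\max}(\log n)/n$ in log-loss.

We now return to the generalization rate. Take $\beta=n/(n+m)$, the choice analyzed by Aminian et al. (2022). Call a sequence of algorithms *rate-achieving* if, for all large $n$, its loss is at most $\sqrt n$ and
$$\sup_P|\overline{\mathrm{gen}}|=O\big((n+m)^{-1/2}\big).$$
The bound on the loss prevents an algorithm from canceling its gap with a deliberately enormous training loss.

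**Corollary 2 (Proved in Appendix F).** *Let $\mathcal X=\mathbb R^d$, $m=m_n\ge n^3$, and $\frac{\log m}{2n}\to\lambda\in[0,\infty)$.*

*(a) There is a single rate-achieving sequence such that $\mathbb E\,\mathcal E(W)\to0$ for every $P$ with $I_l>\lambda$.*

*(b) Every rate-achieving sequence has $\liminf_n\mathbb EL_P(W)\ge\log q$ for every $P$ with $I_l<\lambda$.*

As $m$ crosses $e^{2nI_l}$, the best attainable risk thus jumps from the Bayes risk to the risk of uniform guessing. For two balanced classes whose labels are determined by the features and then flipped with probability $0.1$, we have $I_l\approx0.368$. The threshold is then $m\approx2.09^{\,n}$, so each label roughly doubles the number of unlabeled examples that can be supported.

**Remark 1 (Unknown group proportions).** Suppose the shift only changes the proportions of finitely many known groups of features. Run the method separately in each group with $r\equiv1$. Each group then has gap $\delta$, so Theorem 2(i) holds for all test proportions simultaneously, without knowledge of the ratio.

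## 5 BUDGETED TEMPERATURE SCALING METHOD

The method starts from the uniform predictor with a budget $\delta$ and sharpens it in small steps. Each step is charged an unbiased estimate, from one new label, of the change it causes in the gap. A step that makes the predictor more underconfident earns budget. Whatever remains at the end is spent through a random perturbation.

**Logits.** For centered $v\in\mathbb R^q$, let $\pi(v)$ be its softmax and put
$$A(v)=\log\Big(\frac1q\sum_je^{v_j}\Big),\qquad Q(v)=\langle\pi(v),v\rangle.$$
Then $-\log\pi_y(v)=\log q+A(v)-v_y$ and $H(\pi(v))=\log q+A(v)-Q(v)$. Hence loss minus entropy equals
$$b(v,y)=Q(v)-v_y.\tag{3}$$

Let $s(x)$ be the centered logits of $f(\cdot|x)$. Define
$$\tau=\gamma/4,\qquad a(x)=q\tilde f(\cdot|x)-\mathbf 1,\qquad \omega(x)=(1-\tau)\frac{a(x)}{r(x)}+\tau\eta\,s(x).$$
Both $a$ and $\omega$ are centered. Let $k=\lfloor\tau n\rfloor$ and $n_1=n-2k$. The small constants $\eta,\epsilon$ and the large constants $K,\Gamma$ are fixed in Appendices B and C. They depend only on $(q,B,\kappa,\gamma,\Theta)$.

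**Budget.** Start with the logit function $v_0\equiv0$ and the budget $V_0=\delta$. At time $t$, choose $v_t$ before reading the $t$-th pair, and then set
$$V_t=V_{t-1}-r(X_t)\big[b(v_t(X_t),Y_t)-b(v_{t-1}(X_t),Y_t)\big].\tag{4}$$

**Stage 1 (betting).** Let $\alpha_0=0$. For $t\le n_1$, take
$$d_t=\min\{1/n,\ V_{t-1},\ \epsilon-\alpha_{t-1}\},\qquad\alpha_t=\alpha_{t-1}+d_t,\qquad v_t=\alpha_t\omega.$$

**Stage 2 (sharpening).** Move from $\epsilon\omega$ to $\epsilon s$ in $k$ equal steps, and then from $\epsilon s$ to $(\Theta+1)s$ in $k$ equal steps. A step is taken only if $\alpha_{n_1}=\epsilon$ and $V_{t-1}\ge K/n$. Otherwise $v_t=v_{t-1}$, so a halt is permanent.

**Stage 3 (spending the remainder).** Let $o_j=e_j-\mathbf 1/q$, where $e_j$ is the $j$-th unit vector, and let
$$\rho(v)=\frac1q\sum_jQ(v+\Gamma o_j)-Q(v).$$
Independently draw $J$ uniformly from $\mathcal Y$ and $Z$ uniformly from $[0,1]$. Output
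$$W(\cdot|x)=\pi\Big(v_n(x)+\Gamma o_J\,\mathbb 1\{Z\rho(v_n(x))<V_n\}\Big).\tag{5}$$

If $k=0$, skip the first two stages and use $v_n\equiv0$ and $V_n=\delta$.

The direction $\omega$ is chosen so that a tiny budget is multiplied by roughly the likelihood ratio $q\tilde f(Y_t|X_t)$ at each step. The budget therefore grows from $\delta$ to $1/n$ in about $T/G_l(\tilde f)$ steps, which is the source of the sharp threshold.

## 6 CONCLUSION

The entropy gap cannot be removed by any nontrivial algorithm, but it can be fixed at any value in $(0,1/n]$ for all distributions simultaneously. Whether learning remains possible is decided by comparing $nI_l$ with $\log\frac1{n\delta}$. This determines how far the rate $1/\sqrt{n+m}$ extends.

The exact guarantee is an expectation over the training sample and the randomization, as is $\Delta^{SSL}$ itself. It is not conditional on one trained predictor. We have not optimized the constant $C$, and we do not analyze the critical case $I_l=\lambda$. Losses other than the log-loss, and density ratios that must be estimated, are left for future work.

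# Supplementary Material

## A Proof of Theorem 1

Put $d(w)=D(\mathsf U\|w|\mu_X^u)$. When the labels follow $\mathsf U$,
$$\mathcal E(w)=d(w),\qquad \Delta(w)=d(w)+\log q-H(w)\ge d(w).$$
Either hypothesis therefore gives $\mathbb E\,d(W)\le\delta$ under $\mathsf U$.

The joint law of the data and $W$ under $P$ has density $\Lambda=\prod_{t\le n}qP(Y_t|X_t)$ with respect to their law under $\mathsf U$. This proves the case $\delta=0$.

Now let $\delta>0$. For probability vectors $p,p'$, Pinsker's inequality gives
$$\|p-p'\|^2\le\tfrac12\|p-p'\|_1^2\le D(p\|p').$$
Using $\log z\le z-1$ and Cauchy-Schwarz,
$$G_u(w)\le q\,\mathbb E_u\big\langle (P-\mathsf U)(\cdot|X),\,(w-\mathsf U)(\cdot|X)\big\rangle\le q\sqrt{I_u\,d(w)}.$$
Also $G_u(w)\le I_u$. Split according to whether $\log\Lambda$ exceeds $t_0=(1-\gamma/2)T$. Jensen's inequality and the change of measure give, under $P$,
$$\mathbb EG_u(W)\le I_u\Pr(\log\Lambda>t_0)+q\sqrt{I_u\,e^{t_0}\delta}.$$
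Since $e^{t_0}\delta=e^{-\gamma T/2}/n$, the last term is the second term of (1).

For the first term we use
$$z\log^2z\le(2+\log q)(z\log z-z+1),\qquad0\le z\le q.$$
To check this, put $z=e^x$. For $x\le0$, the inequality with factor $2$ is equivalent to $1-x+x^2/2\le e^{-x}$. For $x\ge0$, the inequality with factor $2+x$ is equivalent to $(x-2)e^x+x+2\ge0$. That function vanishes at zero and has derivative $(x-1)e^x+1\ge0$.

Apply the inequality to $z=qP(y|x)$, and average over uniform $y$ and $x\sim\mu_X^l$. This yields
$$\operatorname{Var}(\log\Lambda)\le(2+\log q)\,nI_l\le(2+\log q)\,T.$$
The mean of $\log\Lambda$ is $nI_l\le t_0-\gamma T/2$, so Chebyshev's inequality completes the proof. ∎

## B Proof of Theorem 2(i)

**Constants.** The positive constants $c,C$ depend only on $(q,B,\kappa,\gamma,\Theta)$ and may change between lines. Put
$$\bar s=\sqrt q\log\frac1\kappa,\qquad c_0=\frac{\kappa^{\Theta+1}}q,\qquad C_0=\frac2{c_0},\qquad\eta=\min\Big\{\frac1{4B\bar s},\frac1{8BC_0}\Big\}.$$
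We take $\epsilon\in(0,\tau/2]$ small enough for finitely many conditions below. The constants in those conditions do not depend on $\epsilon$.

**Size of the steps.** The Hessian $\nabla^2A=\operatorname{diag}(\pi)-\pi\pi^\top$ has operator norm at most $1/2$. Hence $\|\pi(v)-\pi(0)\|\le\|v\|/2$. Since $\nabla Q(v)=\pi(v)+\nabla^2A(v)v$, we get $\|\nabla Q(v)-\pi(0)\|\le\|v\|$. The vector $\pi(0)$ is orthogonal to centered vectors, so for centered $v,v'$,
$$|Q(v)-Q(v')|\le\max(\|v\|,\|v'\|)\,\|v-v'\|.\tag{6}$$
Moreover $Q(0)=0$. We also have $Q\ge A\ge0$ on centered vectors, by $H(\pi(v))\le\log q$ and Jensen's inequality.

At every $x$,
$$\|s\|\le\bar s,\qquad\|a\|\le q\|s\|/2,\qquad\|\omega\|\le qB\|s\|.$$
If $k\ge1$, then $k\ge\tau n/2$. Every possible step therefore satisfies $\|v_t\|\le C\|s\|$ and $\|v_t-v_{t-1}\|\le C\|s\|/n$. By (3), (4) and (6),
$$|V_t-V_{t-1}|\le C\|s(X_t)\|/n\le K/n,\tag{7}$$
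where the last inequality fixes $K\ge1$.

**The budget stays nonnegative.** For a step of Stage 1 with $d_t>0$, write $V_t=V_{t-1}+d_t\xi_t$. Define
$$\zeta(x,y)=\eta\,r(x)s_y(x)-\frac\epsilon\tau\,r(x)\|\omega(x)\|^2.$$
For small $\epsilon$, we have $|\zeta|\le1/2$. By (6), with all functions evaluated at $(X_t,Y_t)$,
$$1+\xi_t\ge1+r\omega_Y-\epsilon r\|\omega\|^2=(1-\tau)(1+a_Y)+\tau(1+\zeta)>0.\tag{8}$$
Since $d_t\le V_{t-1}$, the budget stays positive in Stage 1. In Stage 2 it stays nonnegative by (7) and the halting rule. Thus $0\le V_n\le K+1$.

**The martingale.** Abbreviate $\Delta(\pi(v))$ to $\Delta(v)$, and put
$$M_t=V_t+\Delta(v_t)-\delta.\tag{9}$$
The function $v_t$ depends only on the first $t-1$ pairs. The charge in (4) therefore has conditional mean $\Delta(v_t)-\Delta(v_{t-1})$, and $M_t$ is a martingale with $M_0=0$. Write $M=M_n$ and $\sigma^2=\mathbb E_u\|s(X)\|^2$. By (7) and $r\ge1/B$,
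$$\mathbb EM=0,\qquad\mathbb EM^2\le C\sigma^2/n.\tag{10}$$

**Stage 3.** The vectors $v_n(x)$ lie in a fixed ball, on which $H(\pi(v))$ is bounded away from zero. Uniformly on that ball, as $\Gamma\to\infty$,
$$H(\pi(v+\Gamma o_j))\to0,\qquad Q(v+\Gamma o_j)\ge A(v+\Gamma o_j)\to\infty.$$
Fix $\Gamma$ so that $\rho(v)\ge K+1$ and $H(\pi(v+\Gamma o_j))\le H(\pi(v))$ throughout the ball. Then $W$ has bounded loss, and
$$H(W)\le H(\pi(v_n)).\tag{11}$$

Given the data, the perturbation in (5) occurs at $x$ with probability $V_n/\rho(v_n(x))$. Since $\sum_jo_j=0$, equation (3) gives, for *every* label $y$,
$$\frac1q\sum_jb(v+\Gamma o_j,y)-b(v,y)=\rho(v).$$
It follows that $\mathbb E[\Delta(W)\mid\text{data}]=\Delta(v_n)+V_n=\delta+M$. By (10), $\Delta^{SSL}=\delta$. ∎

## C Proof of Theorem 2(ii) and (iii)

If $k=0$, then $n<1/\tau$ and both claims hold after enlarging $C$. Assume $k\ge1$.

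### C.1 The temperature path

Let $S=\mathbb E_u\,s_Y(X)$ and $\bar A(\theta)=\mathbb E_uA(\theta s(X))$. Define $g(\theta)=G_u(f_\theta)$ and $h(\theta)=\log q-H(f_\theta)$. Then
$$g=\theta S-\bar A,\qquad h=\theta\bar A'-\bar A,\qquad\Delta(f_\theta)=h-g=\theta(\bar A'-S)=-\theta g'.\tag{12}$$

We have $\bar A(0)=\bar A'(0)=0$. The second derivative $\bar A''(\theta)$ is the expected variance of the coordinates of $s$ under $f_\theta$. Since $f_\theta\ge c_0$ for $0\le\theta\le\Theta+1$,
$$c_0\sigma^2\le\bar A''(\theta)\le\sigma^2/2\quad\text{on }[0,\Theta+1].\tag{13}$$

Put
$$G_*=\log q-\bar L(f)=\min\{g(1),h(\Theta)\}\le S,\qquad\chi=\log q-H(\pi(v_n))\ge0.$$
By part (i) and (11), $\mathbb EL_P(W)\le\log q-\mathbb E\chi+\delta$. For part (ii) it is therefore enough to prove
$$\mathbb E\chi\ge G_*-C/n.\tag{14}$$

This is immediate if $g(1)\le0$, so assume $g(1)>0$. Then (13) gives
$$0<\sigma^2\le C_0S.\tag{15}$$
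Write $\tilde G=G_l(\tilde f)=\mathbb E_l\log(1+a_Y)$. The hypothesis of (ii) reads $(1-4\tau)n\tilde G\ge T\ge0$.

### C.2 Stage 1 rarely fails

Let $F=\{\alpha_{n_1}<\epsilon\}$. We show that
$$\Pr(F)\le\frac C{n(\tilde G+S)}.\tag{16}$$

By (8), concavity of the logarithm, and $\log(1+\zeta)\ge\zeta-\zeta^2$,
$$\log(1+\xi_t)\ge\psi(X_t,Y_t),\qquad\psi=(1-\tau)\log(1+a_Y)+\tau(\zeta-\zeta^2).$$
Since $1+a_Y\ge q\kappa$, we have $|\psi|\le C\|s\|$ and hence $\mathbb E_l\psi^2\le C\sigma^2$. Furthermore,
$$\mathbb E_l\zeta\ge\eta S-C\epsilon\sigma^2,\qquad\mathbb E_l\zeta^2\le2\eta^2B\sigma^2+C\epsilon^2\sigma^2.$$
By (15) and the choice of $\eta$, we have $2\eta^2B\sigma^2\le\eta S/4$. For small $\epsilon$ it follows that
$$\mathbb E_l\psi\ge(1-\tau)\tilde G+\tau\eta S/2.\tag{17}$$

Next, $\mathbb E_u\omega_Y=(1-\tau)\mathbb E_la_Y+\tau\eta S$, and $0\le a_Y-\log(1+a_Y)\le C\|s\|^2$. Thus
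$$\tau\eta S\le\mathbb E_u\omega_Y\le\tilde G+CS.\tag{18}$$
On $F$ nothing changes after time $n_1$. Equations (9) and (18), together with $Q\ge0$, give
$$V_n\le\delta+M+\epsilon(\tilde G+CS)\quad\text{on }F.\tag{19}$$

For a lower bound on the budget, define $\Phi(x)=\log x$ for $0<x\le1$ and $\Phi(x)=x-1$ for $x\ge1$. Then $\log x\le\Phi(x)\le x-1$, and
$$\Phi\big(x+\min(1,x)\,\xi\big)\ge\Phi(x)+\log(1+\xi),\qquad x>0,\ \xi>-1.\tag{20}$$
For $x\le1$, this follows from $\Phi\ge\log$. For $x\ge1$ and $x+\xi\ge1$, the increment of $\Phi$ is $\xi\ge\log(1+\xi)$. In the remaining case the increment is $\log(x+\xi)-(x-1)$, which increases with $x$ and equals $\log(1+\xi)$ at $x=1$.

On $F$, every step of Stage 1 has $nd_t=\min(1,nV_{t-1})$. Summing (20), and using $\Phi(n\delta)=-T$, gives
$$nV_n-1\ge\Phi(nV_n)\ge-T+\sum_{t\le n_1}\psi(X_t,Y_t).$$
Combine this with (17), (19), $n\delta\le1$ and $n_1\ge(1-2\tau)n\ge n/2$. On $F$, for small $\epsilon$,
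$$
\begin{aligned}
nM-\sum_{t\le n_1}\big(\psi(X_t,Y_t)-\mathbb E_l\psi\big)
&\ge n_1\mathbb E_l\psi-T-n\epsilon(\tilde G+CS)\\
&\ge n(\tau-\epsilon)\tilde G+n(\tau\eta/4-C\epsilon)S\\
&\ge cn(\tilde G+S).
\end{aligned}
$$
The left side has second moment at most $Cn\sigma^2\le CnS$. Markov's inequality proves (16).

### C.3 The final entropy

Put $c_1=\epsilon\tau\eta/2$. If $nS<4K/c_1$, then (14) follows from $G_*\le S$ and $\chi\ge0$. Otherwise, we claim that for a sufficiently large constant $C_1$, every outcome satisfies
$$\chi\ge G_*+M-C_1\frac{M^2}{\sigma^2}-\frac Cn-2S\,\mathbb 1_F.\tag{21}$$
Taking expectations and using (10) and (16) then proves (14).

To prove (21), note that $M-C_1M^2/\sigma^2\le\sigma^2/(4C_1)$. There are four cases.

*Case 1: $F$ occurs.* By (15) and $G_*\le S$, the right side of (21) is nonpositive when $C_1\ge C_0$.

*Case 2: Stage 2 halts on its first segment.* Here $v_n/\epsilon$ is a convex combination of $\omega$ and $s$. By (6), (15) and (18), for small $\epsilon$,
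$$\Delta(v_n)\le C\epsilon^2\sigma^2-\epsilon\tau\eta S\le-c_1S.$$
Since $V_n<K/n$, equation (9) gives $M\le-c_1S/2$. By (15), $C_1M^2/\sigma^2\ge S$ for large $C_1$. The right side of (21) is again nonpositive.

*Case 3: Stage 2 reaches $(\Theta+1)s$.* Since $h'=\theta\bar A''$, we have
$$\chi=h(\Theta+1)\ge h(\Theta)+c_0\sigma^2\ge G_*+c_0\sigma^2.$$
This gives (21) when $4C_1c_0\ge1$.

*Case 4: Stage 2 halts at $\theta s$ with $\epsilon\le\theta<\Theta+1$.* Write $\Delta_\theta=\Delta(f_\theta)$. By (9), $|\Delta_\theta-M|=|\delta-V_n|\le K/n$. By (13), $g$ is strongly concave, so
$$g(1)\le g(\theta)+\frac{g'(\theta)^2}{2c_0\sigma^2}.$$
Using (12),
$$\chi=g(\theta)+\Delta_\theta\ge G_*+M-\frac Kn-\frac{\Delta_\theta^2}{2c_0\epsilon^2\sigma^2}.$$
If $|M|\ge K/n$, then $\Delta_\theta^2\le4M^2$ and (21) follows.

If $|M|<K/n$, then $|\Delta_\theta|\le2K/n$. Since $nS\ge4K/\epsilon$,
$$\frac{(\Theta+1)\sigma^2}2\ge\bar A'(\theta)=S+\frac{\Delta_\theta}\theta\ge\frac S2.$$
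Thus $\sigma^2\ge c/n$ and $\Delta_\theta^2/\sigma^2\le C/n$. This proves (21), and hence part (ii).

### C.4 The second moment

Suppose $\Delta(f_\Theta)\ge0$, that is, $\bar A'(\Theta)\ge S$. By (12) and (13), $\Delta(f_{\Theta+1})\ge c_0\sigma^2$. We bound $V_n$ in each of the possible outcomes.

- If Stage 2 reaches its endpoint, then $V_n\le\delta+M-c_0\sigma^2\le\delta+M^2/(4c_0\sigma^2)$.
- If Stage 2 halts earlier and $F$ does not occur, then $V_n<K/n$.
- On $F$, use (19) and $M\le M^2/\sigma^2+\sigma^2$.

Together with (15), these give
$$V_n\le K/n+CM^2/\sigma^2+C(\tilde G+S)\mathbb 1_F.$$
By (10) and (16), $\mathbb EV_n\le C/n$.

Since $\rho\ge1$, Stage 3 changes the predictor only if $Z<V_n$, an event of probability at most $\mathbb EV_n$. Both $V_n$ and $\Delta(W)$ are bounded, so
$$\mathbb E\Delta(W)^2\le\mathbb E(\delta+M-V_n)^2+C\,\mathbb EV_n\le C/n.\qquad∎$$

## D Proof of Proposition 1

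Convexity gives $\bar A(1)\ge\bar A(\Theta)+(1-\Theta)\bar A'(\Theta)$. By (12), this is
$$h(\Theta)\ge g(1)+\Delta(f_\Theta)/\Theta.\tag{22}$$
Hence $\Delta(f_\Theta)\ge0$ implies $H(f_\Theta)\le L_P(f)$. Since $\bar A'$ is nondecreasing, $\Delta(f)\ge0$ implies $\Delta(f_\Theta)\ge0$.

For the general bound, substitute $\Delta(f_\Theta)=h(\Theta)-g(\Theta)$ in (22). This gives
$$h(\Theta)\ge g(1)-\frac{g(\Theta)-g(1)}{\Theta-1}.$$
Finally, $g(\Theta)-g(1)\le I_u-g(1)=\mathcal E(f)$. ∎

## E Proof of Corollary 1

**Upper bound.** Take $\phi=r/r_{\max}$. Concavity of the logarithm gives
$$G_l(\tilde f)\ge\mathbb E_l\big[\phi(X)\log(qf(Y|X))\big]=G_u(f)/r_{\max}.$$
If $(1-\gamma)nG_u(f)\ge r_{\max}T$, then Theorem 2(ii) gives (2). Otherwise, Theorem 2(i) gives
$$\mathbb EL_P(W)\le\log q+\delta=L_P(f)+G_u(f)+\delta,$$
which again implies (2). Letting $T\to\infty$ and then $\gamma\to0$ proves the upper bound on $\Pi$.

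**Lower bound.** Let $E=\{r\ge(1-\gamma)r_{\max}\}$, a set with $\mu_X^l(E)>0$. Let $P$ be uniform outside $E$ and equal to a constant vector $p_n$ on $E$, chosen so that $nI_l=(1-\gamma)T$. This is possible for large $n$ because $T/n\to0$. The vectors $p_n$ tend to the uniform vector, so eventually $P\ge\kappa$.

Take $f=P$. Then $\Delta(f)=0$, and Proposition 1 gives $\bar L(f)=\log q-I_u$. Also,
$$nI_u\ge(1-\gamma)^2r_{\max}T\to\infty.$$
By Theorem 1, uniformly over admissible algorithms,
$$\mathbb EL_P(W)-\bar L(f)=I_u-\mathbb EG_u(W)\ge(1-o(1))\,I_u.$$
Let $\gamma\to0$ to finish. ∎

## F Proof of Corollary 2

**(a) A base predictor.** List as $p_1,p_2,\dots$ the predictors with positive rational values that are constant on the cells of a finite partition generated by dyadic cubes. For every $P$, we have $\inf_jD(P\|p_j|\mu_X^l)=0$. To see this, mix $P$ with a small amount of $\mathsf U$, and approximate the mixture in $L^1(\mu_X^l)$ by listed predictors that are uniformly bounded away from zero.

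We use the progressive mixture rule, which averages the successive Bayes predictive distributions under the prior $2^{-j}$. From $N$ labels it produces $\hat f$ with
$$\mathbb ED(P\|\hat f|\mu_X^l)\le\inf_j\Big\{D(P\|p_j|\mu_X^l)+\frac{j\log2}N\Big\}$$
(Barron, 1987; Catoni, 2004). Take $N=\lceil\sqrt n\rceil$, so that the right side tends to zero.

Fix $\Theta=2$. Let $\kappa_n=\gamma_n\to0$ so slowly that the constant $C_n$ of Theorem 2 is at most $\sqrt n/4$ for large $n$. This choice does not depend on $P$. Put $f=(1-q\kappa_n)\hat f+\kappa_n$. This raises the KL error by at most $-\log(1-q\kappa_n)$. Hence $\mathbb E\,\mathcal E(f)\to0$, using $r\le B$, and $G_l(f)\to I_l$ in probability.

Run the method on the other $n'=n-N$ labels, with $\phi\equiv1$ and $\delta=\frac12(n+m)^{-1/2}$. Applying Theorem 2(i) conditionally on $f$ gives $\Delta^{SSL}=\delta$ for every $P$.

**The rate.** In $L_E^{SSL}$, the average entropy over $X^U$ has weight
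$$\Big(\frac m{n+m}\Big)^2\ge1-\frac{2n}{n+m}.$$
Its expectation is $\mathbb EH(W)$, because $W$ is independent of $X^U$. All losses and entropies lie in $[0,C_n]$. Since $m\ge n^3$,
$$|\overline{\mathrm{gen}}|\le\delta+\frac{2nC_n}{n+m}\le\frac1{\sqrt{n+m}}.$$

**Consistency.** We have $\frac1{n'}\log\frac1{n'\delta}\to\lambda$. If $I_l>\lambda$, the condition of Theorem 2(ii) therefore holds with probability tending to one. When it holds, Proposition 1 gives
$$\mathbb E[\mathcal E(W)\mid f]\le2\mathcal E(f)+C_n/n'.$$
When it fails, Theorem 2(i) bounds the same quantity by $\log q+\delta$. Thus $\mathbb E\,\mathcal E(W)\to0$.

**(b)** A rate-achieving algorithm has $L_E^{SSL}\le\log q+\beta\sqrt n$. When the labels follow $\mathsf U$, the Bayes risk is $\log q$. For some constant $C'$ and all large $n$, we therefore have
$$\mathbb E\,\mathcal E(W)\le\overline{\mathrm{gen}}+\beta\sqrt n\le C'/\sqrt m.$$
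Apply Theorem 1 with $\delta=C'/\sqrt m$, for which $T/n\to\lambda$. If $I_l<\lambda$, then $nI_l\le(1-\gamma)T$ for some fixed $\gamma>0$ and all large $n$. The right side of (1) tends to zero, so $\liminf_n\mathbb EL_P(W)\ge\log q$. ∎
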